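# Optimal Worst-Case Convergence of Deterministic Shift-and-Invert Methods for Definite Matrix Pencils

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast an eigenpair of a symmetric definite pencil can be found from shifted linear systems, in exact arithmetic, when nothing is known about the eigenvalue gaps. A small change in Rayleigh quotient iteration halves the residual at every step and keeps the cubic asymptotic rate. We prove that the factor 1/2 is exactly optimal. For pencils of large enough order, no deterministic method based on $k$ solves with real shifts and a fixed number of matrix-vector products can guarantee an error below $2^{-k}$ times the initial residual. For Hermitian pencils and complex shifts the best deterministic rate is still linear. It becomes factorial if the initial vector is known to lie within a fixed angle, less than $45^\circ$, of an eigenvector. The number of solves needed to find that eigenvalue to within $\varepsilon$ times the initial residual is then asymptotic to $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

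## 1. INTRODUCTION

Let $A$ and $B$ be real symmetric matrices of order $n$, with $B$ positive definite. When they are large and sparse, an eigenpair of

$$Ax=\lambda Bx \tag{1}$$

is commonly computed by solving a sequence of systems

$$(A-\omega B)y=w, \tag{2}$$

and the cost is measured by the number of these solves. Rayleigh quotient iteration (RQI) takes $w=Bx_k$ and uses the Rayleigh quotient of $x_k$ as the shift $\omega$. It is locally cubic, but it can stagnate [14, 15].

Jiang [8] removed this defect by carrying Wilkinson's shift [16] over from the QL algorithm to the vector iteration. His method, MRQI, converges from every initial vector. He proved that it is asymptotically cubic under a condition on the spectrum, and Leite, Saldanha and Tomei [12] showed that some condition is necessary.

Asymptotic rates depend on the eigenvalue gaps and do not say when fast convergence begins. The estimates for Wilkinson's shift that are independent of the gaps and of $n$, due to Dekker and Traub [5] and Hoffmann and Parlett [7], are only linear; see [1] for the history. One might hope to do better with other shifts, with other right-hand sides, or by storing all the vectors, as rational Krylov and Jacobi–Davidson methods do. This raises the question: what is the best accuracy that any method can guarantee after $k$ solves? The corresponding question for matrix-vector products was studied by Kuczyński [11] and Chou [3]. Their results do not cover solves with adaptively chosen shifts.

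We answer the question for deterministic methods with real shifts. For $n$ large enough, the answer is exactly $2^{-k}$ times the initial residual, for every $k$. It is attained by a modification of RQI that keeps only the current iterate. Thus unlimited storage, arbitrary right-hand sides and additional products give no gain at all in the worst case. We also determine, to leading order, the cost of refining an eigenvalue of a Hermitian pencil whose eigenvector is approximately known.

The lower bounds use an adversary who builds the matrix while the method runs, as in [3, 13], together with Krein's extension theorem [10]. The main new step is Lemma 4. It shows that any solve with a real shift can be answered so that the smallest available residual falls by a factor of at most two.

Section 2 gives the algorithms and the two theorems. Sections 3 and 4 contain the proofs.

## 2. THE ALGORITHMS AND THE BASIC THEOREM

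Fix $B$ and an initial vector $x_1$ with $(Bx_1,x_1)=1$. The *residual* of a pair $(\hat\lambda,\hat x)$ with $(B\hat x,\hat x)=1$ is $\|B^{-1/2}(A-\hat\lambda B)\hat x\|$. It bounds the distance from $\hat\lambda$ to the spectrum of $(A,B)$. Inner products and norms are Euclidean, and arithmetic is exact.

A *$(k,m)$-method* is given $B$, $x_1$ and $Ax_1$. It learns about $A$ only through at most $k$ solves (2) and at most $m$ products $Aw$, made in any order. It then returns a real number $\hat\lambda$, and possibly a vector $\hat x$. Each shift, each vector $w$ and the output may be arbitrary deterministic functions of everything known so far. If a shift is an eigenvalue, the solve reports this and returns an eigenvector.

For example, $k$ steps of MRQI form a $(k,k)$-method. All quantities are real unless we speak of the *Hermitian case*, in which $A$ and $B$ are Hermitian and the shifts and vectors may be complex.

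**Algorithm I.**

1. Set $k=1$.
2. Compute $\rho_k=(Ax_k,x_k)$. Solve $Bd_k=Ax_k-\rho_kBx_k$ and set $b_k=(Bd_k,d_k)^{1/2}$. If $b_k=0$, stop.
3. Solve $(A-\rho_kB)y=b_kBx_k$. If $\rho_k$ is an eigenvalue, stop with the exact eigenpair.
4. If $(By,y)<4$, replace $y$ by $y+sx_k$, where $s=1$ if $(By,x_k)\ge0$ and $s=-1$ otherwise.
5. Set $x_{k+1}=y/(By,y)^{1/2}$, increase $k$ by one, and go to step 2.

Here $b_k$ is the residual of $(\rho_k,x_k)$.

**Basic Theorem.**

1. *For every $A$ and $x_1$, Algorithm I satisfies $b_{k+1}\le b_k/2$. If it does not stop, then $\rho_k$ converges to an eigenvalue $\lambda$ with $|\lambda-\rho_k|\le2b_k$, the vectors $x_k$ converge up to sign to an eigenvector, and*
$$\limsup_{k\to\infty}\frac{b_{k+1}}{b_k^3}\le\frac1{\Delta^2},$$
*where $\Delta$ is the distance from $\lambda$ to the eigenvalues different from it. This holds in the Hermitian case too.*

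2. *Let $n\ge2(k+m+1)$ and $0<\varepsilon<2^{-k}$. For every $(k,m)$-method with real shifts there is a real symmetric $A$, with $b_1=1$, such that every eigenvalue of $(A,B)$ is at distance more than $\varepsilon$ from the output $\hat\lambda$.*

3. *In the Hermitian case, with complex shifts, assertion 2 holds for $0<\varepsilon<20^{-k}$ with a Hermitian $A$.*

Step 3 determines $Ay$, so Algorithm I needs no product other than $Ax_1$. Assertions 1 and 2 therefore give the following.

**Corollary 1.** *For $n\ge2(k+m+1)$, the smallest worst-case error of a $(k,m)$-method with real shifts is exactly $2^{-k}b_1$. This holds whether the error is the residual or the distance to the spectrum. For $0<\varepsilon<1$ and any fixed $m$, exactly $\lceil\log_2(1/\varepsilon)\rceil$ solves with real shifts are needed to guarantee the error $\varepsilon b_1$ for all $n$.*

A factorization of $A-\omega B$ also gives its inertia. For large $n$ this does not help to reduce the residual.

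**Corollary 2.** *Suppose each solve also returns the number of eigenvalues below its real shift. If $n\ge2^k(2k+2m+3)$, no $(k,m)$-method can guarantee a residual of at most $\varepsilon b_1$ with $\varepsilon<2^{-k}$.*

**Remark 1.** When RQI fails, its iterates approach the two bisectors of a pair of eigenvectors [15]. The sum formed in step 4 then approaches an eigenvector. Combining $y$ with $x_k$ is an old idea; see, for example, [9, §1.7]. The choice made here gives the factor 1/2.

**Remark 2.** Assertions 1 and 2 are compatible, because the hard matrix depends on $k$. They show that the linear phase of any method in this class can last about $n/2$ steps.

**Remark 3.** The errors are relative to $b_1$, and no bound on $\|A\|$ is assumed. The lower bounds do not cover randomized methods, or methods that read the entries of $A$. We do not determine the best factor for complex shifts, which lies between $1/20$ and $1/2$.

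We next suppose that $x_1$ is known to approximate an eigenvector. In the Hermitian case, fix $0<\delta<1/2$ and assume that

$$|(Bx_1,z)|^2\ge1-\delta\quad\text{for some } z \text{ with } Az=\lambda_*Bz,\ (Bz,z)=1. \tag{3}$$

The eigenvalue $\lambda_*$ is unique, and the task is to approximate it. Other eigenvalues may be arbitrarily close to it. Put $q=\delta/(1-\delta)<1$, and assume $b_1>0$.

The following procedure $P(\rho,\eta)$, with $\rho$ real and $\eta>0$, uses one solve and updates the current vector $x$. Solve $(A-(\rho-i\eta)B)y'=Bx$ and put $y=2i\eta y'-x$. Let $\varphi\in(-\pi,\pi]$ be the argument of $(By,x)=x^*By$. Replace $x$ by $x+e^{-i\varphi}y$, normalized so that $(Bx,x)=1$, and return $\varphi$.

**Algorithm II.** The number $k\ge3$ of solves is given, and $\gamma=(\log k)/k$.

1. Set $x=x_1$, $\rho=\rho_1$, $\eta=b_1$.
2. Compute $\varphi=P(\rho,\eta)$.
3. Set $\rho'=\rho+\eta\tan(\varphi/2)$ and $\eta'=\gamma\eta$. Compute $\varphi'=P(\rho',\eta')$.
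4. If $\cos\varphi'\ge q$, *accept*: replace $(\rho,\eta,\varphi)$ by $(\rho',\eta',\varphi')$ and go to step 3. Otherwise *reject* and go to step 2.

The algorithm stops when it would need solve number $k+1$, and returns $\hat\lambda=\rho$.

**Refinement Theorem.** *Consider the Hermitian case, with $0<\delta<1/2$.*

1. *If (3) holds, Algorithm II gives*
$$|\hat\lambda-\lambda_*|\le\Big(\frac{C\log k}{k}\Big)^kb_1,$$
*where $C$ depends only on $\delta$.*

2. *Let $n\ge3(k+m+1)$. For every $(k,m)$-method there is an $A$ satisfying (3), with $b_1=1$, such that*
$$|\hat\lambda-\lambda_*|\ge\Big(\frac{\delta}{80(k+1)}\Big)^{k+1}.$$

3. *For the same $n$, a $(k,m)$-method that uses only real shifts has worst-case error at least $\sqrt q\,b_1$. The estimate $\hat\lambda=\rho_1$ achieves this with no solve.*

By assertions 1 and 2, for fixed $\delta$ and $m$, the number of solves needed to guarantee the error $\varepsilon b_1$ for all $n$ is

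$$(1+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$

**Remark 4.** Friess, Gilbert and Scheichl [6] use complex shifts to keep RQI on its target, and prove local convergence under a condition involving the gap. An update of the form $x+e^{-i\varphi}y$, with $y$ a unitary image of $x$, occurs in the Hadamard test of quantum computing. Chen and Wei [2] use it for spectral projection.

**Example 1.** Let $A=\operatorname{diag}(-1,1)$, $B=I$ and $x_1=(1,1)^T/\sqrt2$. RQI cycles forever. Algorithm I gives the eigenvector $x_2=(0,1)^T$.

**Example 2.** Let $B=I$, $x_1=(1,0,0)^T$ and

$$A=\begin{bmatrix}0&1&0\\1&2t&-\sqrt2\,t\\0&-\sqrt2\,t&t\end{bmatrix},\qquad t\ne0.$$

Then $\rho_1=0$ and $b_1=1$. The first solve returns $(0,1,\sqrt2)^T$ and reveals nothing about $t$. Algorithm I gives $\rho_2=b_2=1/2$. As $t\to0$ the eigenvalues tend to $-1,0,1$, so the error tends to $1/2$.

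## 3. THE PROOF OF THE BASIC THEOREM

Put $H=B^{-1/2}AB^{-1/2}$ and replace each iterate $x$ by $B^{1/2}x$. Since $B$ is known, a solve or product for $(A,B)$ is equivalent to one for $(H,I)$. We assume $B=I$ for the rest of the paper and write $H$ for $A$.

If $x$ is a unit vector with Rayleigh quotient $\rho$ and residual $b$, and it makes an angle $\theta<\pi/2$ with a unit eigenvector $z$ for $\lambda$, then

$$|\lambda-\rho|\le b\tan\theta. \tag{4}$$

Indeed, $|\lambda-\rho|\cos\theta=|((H-\rho)x,z)|\le b\sin\theta$, because $(H-\rho)x\perp x$.

What a method has learned about $H$ is its action on a subspace. We call a linear map $S$ from a subspace $V$ into $\mathbb R^n$ or $\mathbb C^n$ a *partial matrix* if $(Sv,v')=(v,Sv')$ for all $v,v'\in V$. A number $\lambda$ is an eigenvalue of $S$ if $Sv=\lambda v$ for some nonzero $v\in V$. We say that $S$ is *$\varepsilon$-separated at* the real number $\lambda$ if

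$$\|(S-\lambda)v\|>\varepsilon\|v\|\qquad\text{for all nonzero } v\in V,$$

and *$\varepsilon$-separated* if this holds at every real $\lambda$. By compactness of the unit sphere of $V$, an $\varepsilon$-separated $S$ is $\varepsilon_1$-separated for some $\varepsilon_1>\varepsilon$.

Throughout, $U$ is a subspace containing $V+SV$, and $e$ is a unit vector orthogonal to $U$. A *completion* of $S$ is a Hermitian map $G:U\to U$ that agrees with $S$ on $V$. Krein's theorem [10] states that every partial matrix has a completion with $\|G\|=\|S\|$; see also [4]. The real case follows from the complex one by taking real parts.

**Lemma 1.**

1. *If a finite set $F\subset\mathbb R$ contains no eigenvalue of $S$, then every completion is a limit of completions with no eigenvalue in $F$.*
2. *If $S$ is $\varepsilon$-separated at $\lambda$, it has a completion with no eigenvalue in $[\lambda-\varepsilon,\lambda+\varepsilon]$.*

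*Proof.* 1: Let $\Pi$ be the orthogonal projector of $U$ onto the complement of $V$. For real $t$, the map $G+t\Pi$ is a completion. Let $\omega\in F$ and suppose $(G-\omega+i\Pi)u=0$. The imaginary part of the inner product with $u$ gives $\Pi u=0$. Hence $u\in V$ and $Su=\omega u$, so $u=0$. Thus the polynomial $\det(G-\omega+t\Pi)$ is not identically zero, and only finitely many $t$ must be avoided.

2: The inverse of $S-\lambda$ is an injective partial matrix on $(S-\lambda)V$, of norm less than $1/\varepsilon$. By Krein's theorem and part 1, it has an invertible completion $R$ with $\|R\|<1/\varepsilon$. Take $G=\lambda+R^{-1}$. ∎

The next lemma provides a family of possible answers to a solve.

**Lemma 2.** *Let $G$ be a completion of $S$, let $\omega$ not be an eigenvalue of $G$, and put $\eta=|\operatorname{Im}\omega|$. Let $w\in U$ be a unit vector orthogonal to $(S-\omega)V$, and put $y_0=(G-\omega)^{-1}w$. For each $\zeta>0$ with $2\eta\zeta\le1$ there is a vector*

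$$y=y_0+g+\zeta e,\qquad g\in U,\quad\|g\|\le2\eta\zeta^2,$$

*such that $S'y=\omega y+w$ extends $S$ to a partial matrix $S'$ on $V+\operatorname{span}\{y\}$. If $S$ has no eigenvalue, neither has $S'$. If $\eta>0$, then for real $\lambda$*

$$\|y\|\le\frac1\eta,\qquad\|(S'-\lambda)y\|\le\frac{|\omega-\lambda|}{\eta}. \tag{5}$$

*Proof.* For $v\in V$ and a scalar $c$, write

$$\tilde v=v+cy,\qquad u=v+cy_0,\qquad r=\|(S'-\lambda)\tilde v\|.$$

We keep this notation below. For any $y$ of the stated form,

$$(S'-\lambda)\tilde v=(G-\lambda)u+c(\omega-\lambda)(g+\zeta e). \tag{6}$$

The component along $e$ gives

$$|c|\,\zeta\,|\omega-\lambda|\le r. \tag{7}$$

If $\omega$ is real, take $g=0$. Then $S'$ is a restriction of the Hermitian map that equals $G$ on $U$ and sends $e$ to $\omega e$.

If $\eta>0$, let $Q=(G-\bar\omega)(G-\omega)^{-1}$, which is unitary. Put

$$w'=(1-4\eta^2\zeta^2)^{1/2}Qw+(\omega-\bar\omega)\zeta e,\qquad y=\frac{w'-w}{\omega-\bar\omega}.$$

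Since $y_0=(Qw-w)/(\omega-\bar\omega)$, the vector $y$ has the stated form. The unit vector $w'$ is orthogonal to $(S-\bar\omega)V=Q(S-\omega)V$. Hence the vectors

$$(S'-\omega)\tilde v=(S-\omega)v+cw,\qquad(S'-\bar\omega)\tilde v=(S-\bar\omega)v+cw'$$

have equal norms. It follows that $(S'\tilde v,\tilde v)$ is real for every $\tilde v$, so $S'$ is a partial matrix. The bounds (5) follow from the formula for $y$ and from

$$(S'-\lambda)y=\frac{(\omega-\lambda)w'-(\bar\omega-\lambda)w}{\omega-\bar\omega}.$$

Finally, $r=0$ forces $c=0$. This follows from (7) if $\lambda\ne\omega$, and from $w\perp(S-\omega)V$ if $\lambda=\omega$. ∎

For a real shift, $\zeta$ must be chosen with care. A large $\zeta$ creates a small residual near the shift, and a small $\zeta$ may create one far from the shift. The following inequality shows that a suitable value always exists. Put

$$p_\lambda(t)=(t-\lambda)^2-\tfrac14.$$

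**Lemma 3.** *Let $\lambda,\mu,t$ be real, with $|\lambda|<\frac12<|\mu|$ and $|t|\ge1$. Put $\alpha=\frac14-\lambda^2$ and $\beta=\mu^2-\frac14$. Then for all complex $\xi,\xi'$,*

$$\frac{p_\lambda(t)}{\alpha}|\xi|^2+\frac{p_\mu(t)}{\beta}|\xi'|^2\ \ge\ \frac{(t-\lambda-\mu)^2-1}{2(\alpha+\beta)}\,|\xi-\xi'|^2. \tag{8}$$

*Proof.* Changing the signs of $\lambda,\mu,t$ if necessary, assume $\mu>\frac12$. Put

$$\tau=\frac{1+4\lambda\mu}{2(\lambda+\mu)},\qquad d=t-\lambda-\mu.$$

Then $|\tau|<1$, because

$$1-\tau=\frac{(1-2\lambda)(2\mu-1)}{2(\lambda+\mu)},\qquad1+\tau=\frac{(1+2\lambda)(1+2\mu)}{2(\lambda+\mu)}.$$

Direct calculation gives

$$\beta p_\lambda(t)+\alpha p_\mu(t)=(\alpha+\beta)\,t(t-\tau)>0.$$

For real $a,a'$ we have

$$(a+a')(a|\xi|^2+a'|\xi'|^2)-aa'|\xi-\xi'|^2=|a\xi+a'\xi'|^2.$$

Take $a=p_\lambda(t)/\alpha$ and $a'=p_\mu(t)/\beta$, so that $a+a'>0$. The left side of (8) is then at least

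$$\frac{p_\lambda(t)p_\mu(t)}{(\alpha+\beta)\,t(t-\tau)}\,|\xi-\xi'|^2.$$

It remains to show that $2p_\lambda(t)p_\mu(t)\ge t(t-\tau)(d^2-1)$. We have

$$4p_\lambda(t)p_\mu(t)=\big(2td+(t-d)\tau\big)^2-(t+d)^2.$$

Comparing the coefficients of $1,\tau,\tau^2$ now verifies the identity

$$4p_\lambda(t)p_\mu(t)-2t(t-\tau)(d^2-1)=(t^2-1)(d^2+2d\tau+1)+\big(td-1+(t-d)\tau\big)^2.$$

The right side is nonnegative, since $|t|\ge1$ and $|\tau|<1$. ∎

**Lemma 4.** *Let $S$ be $\varepsilon$-separated, let $\omega$ be real, and let $w\in U$ be a unit vector orthogonal to $(S-\omega)V$. Then $G$ and $\zeta$ in Lemma 2 can be chosen so that $S'$ is $(\varepsilon/2)$-separated.*

*Proof.* Choose $\varepsilon_1>\varepsilon$ such that $S$ is $\varepsilon_1$-separated. After translating and scaling, assume $\omega=0$ and $\varepsilon_1=1$. It suffices to obtain $r\ge\|\tilde v\|/2$ for all $\tilde v$ and all real $\lambda$.

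By Lemma 1, choose $G$ with no eigenvalue in $[-1,1]$. Since $g=0$, formula (6) gives

$$r^2-\tfrac14\|\tilde v\|^2=(p_\lambda(G)u,u)+(\lambda^2-\tfrac14)|c|^2\zeta^2. \tag{9}$$

For $c=0$ this is nonnegative by hypothesis. By homogeneity we may take $c=1$, so that $u$ ranges over $y_0+V$. Define

$$\zeta^2=\inf\left\{\frac{(p_\lambda(G)u,u)}{\frac14-\lambda^2}\ :\ |\lambda|<\tfrac12,\ u\in y_0+V\right\}.$$

For $|t|\ge1$ and $|\lambda|<\frac12$ we have $p_\lambda(t)\ge\frac14-\lambda^2$. Also $y_0\notin V$, since $w\notin SV$. Hence $\zeta>0$. By the definition of $\zeta$, the expression (9) is nonnegative for $|\lambda|<\frac12$.

Now let $|\lambda|<\frac12<|\mu|$ and $u,u'\in y_0+V$. Apply (8) to the coordinates of $u$ and $u'$ in an orthonormal eigenbasis of $G$, and sum. Since $u-u'\in V$, we obtain

$$\frac{(p_\lambda(G)u,u)}{\alpha}+\frac{(p_\mu(G)u',u')}{\beta}\ \ge\ \frac{\|(S-\lambda-\mu)(u-u')\|^2-\|u-u'\|^2}{2(\alpha+\beta)}\ \ge\ 0.$$

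Taking the infimum over $\lambda$ and $u$ gives

$$(p_\mu(G)u',u')+(\mu^2-\tfrac14)\zeta^2\ge0.$$

Thus (9) is also nonnegative outside $[-\frac12,\frac12]$. The two endpoints follow by continuity. ∎

**Lemma 5.** *For nonreal $\omega$, Lemma 4 holds with $\varepsilon/20$ in place of $\varepsilon/2$.*

*Proof.* Assume $\varepsilon=1$ and $\operatorname{Re}\omega=0$. Choose $G$ with no eigenvalue in $[-1,1]$, and take $\zeta=\frac12(1+\eta^2)^{-1/2}$. Then $\|y_0\|\le2\zeta$ and $\|g+\zeta e\|\le\sqrt2\,\zeta$. Put $D=|\omega-\lambda|$ and $a=1+\sqrt2$. By (6) and (7),

$$\|(G-\lambda)u\|\le ar.$$

We claim that $|c|\zeta\le ar$. If $D\ge\frac12$, this follows from (7). If $D<\frac12$, every eigenvalue $t$ of $G$ satisfies $|t-\omega|\le2|t-\lambda|$. Then $|c|\le\|(G-\omega)u\|\le2ar$, and the claim follows from $\zeta\le\frac12$.

Since $\eta\le D$, the claim and (7) give $|c|\le2|c|\zeta(1+D)\le2(a+1)r$. Therefore

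$$\|v\|\le\|(S-\lambda)v\|=\|(G-\lambda)u-cw-c(\omega-\lambda)y_0\|\le(3a+4)r.$$

Also $\|cy\|\le(a+1)|c|\zeta\le(a+1)ar$. Hence $\|\tilde v\|\le(a+2)^2r$, and $(a+2)^2<20$. ∎

**Lemma 6.** *Let $G$ be a completion of $S$ and let $w\in U$ be a unit vector orthogonal to $V$. For $\zeta>0$, the formula $S'w=Gw+\zeta e$ extends $S$ to a partial matrix with no new eigenvalue. If $S$ is $\varepsilon$-separated, or $\varepsilon$-separated at a given point, then so is $S'$ for all large $\zeta$.*

*Proof.* The extension is symmetric because $e\perp U$. For $\tilde v=v+cw$,

$$\|(S'-\lambda)\tilde v\|^2=\|(G-\lambda)\tilde v\|^2+|c|^2\zeta^2,$$

so any eigenvector has $c=0$. Consider the pairs $(\lambda,\tilde v)$ with $\|\tilde v\|=1$ and $\|(G-\lambda)\tilde v\|\le\varepsilon$, where $\lambda$ is arbitrary or fixed as the case requires. They form a compact set on which $c\ne0$. For large $\zeta$ we have $|c|\zeta>\varepsilon$ on this set. ∎

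*Proof of the Basic Theorem.*

1: Consider one step, normalized so that $\rho_k=0$ and $b_k=1$, and write $x=x_k$. The vector of step 3 satisfies $Hy=x$. If $\|y\|\ge2$, then $\|Hx_{k+1}\|\le\frac12$. Otherwise,

$$(H-\tfrac s2)(y+sx)=sHx+\tfrac12(x-sy).$$

Using $\|Hx\|=1$, $(Hx,x)=0$ and $(Hx,y)=1$, we get

$$\|(H-\tfrac s2)(y+sx)\|=\tfrac12\|y-sx\|\le\tfrac12\|y+sx\|.$$

In both cases $b_{k+1}\le b_k/2$ and $|\rho_{k+1}-\rho_k|\le b_k$. Hence $\rho_k$ converges to an eigenvalue $\lambda$, with $|\lambda-\rho_k|\le2b_k$.

Let $\theta_k$ be the angle between $x_k$ and the eigenspace of $\lambda$. For large $k$,

$$\sin\theta_k\le\frac{b_k}{\Delta-2b_k}\to0.$$

Each $x_k$ is a function of $H$ applied to $x_1$, so its projection on this eigenspace is a real multiple of that of $x_1$. Thus $x_k$ converges up to sign.

By (4), the vector of step 3 satisfies

$$\|y\|\ge\frac{b_k\cos\theta_k}{|\lambda-\rho_k|}\ge\frac{\cos^2\theta_k}{\sin\theta_k}\to\infty,$$

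so step 4 eventually changes nothing. Since $\|(H-\lambda)y\|\le(1+o(1))b_k\sin\theta_k$, we obtain

$$b_{k+1}\le(1+o(1))\,b_k\sin^2\theta_k\le(1+o(1))\,b_k^3/\Delta^2.$$

2: We run the method and invent the answers as it asks for them. Start with $V=\operatorname{span}\{x_1\}$ and $Sx_1=e_0$, a unit vector orthogonal to $x_1$. Then $b_1=1$, and $S$ is $2^k\varepsilon$-separated. At each request, let $U$ be the span of all vectors used so far, including the new vector $w$. Each request raises the dimension by at most two, so a vector $e\perp U$ is always available.

For a solve, the component of $w$ in $(S-\omega)V$ has a known answer. If the remaining component is nonzero, normalize it and answer it by Lemma 4. For a product, treat the component of $w$ orthogonal to $V$ by Lemma 6. After at most $k$ solves, $S$ is still $\varepsilon$-separated.

Let $\hat\lambda$ be the output. By Lemma 1 with $U=\mathbb R^n$, there is a completion $H$ with no eigenvalue in $[\hat\lambda-\varepsilon,\hat\lambda+\varepsilon]$ and none at any of the shifts. All our answers are the true answers for $H$. Since the method is deterministic, it returns $\hat\lambda$ when applied to $H$.

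3: The argument is the same, with Lemma 5 used for nonreal shifts. ∎

*Proof of Corollary 2.* Put $N=2k+2m+3$ and answer solves and products as above. For a new shift, report the integer part of the mean of the counts at the two neighbouring earlier shifts, using the counts $0$ and $n$ at $-\infty$ and $+\infty$. At the end, each interval determined by the shifts has been assigned at least $N$ eigenvalues.

Add the output vector $\hat x$ to $U$, so that $\dim U\le N$. Complete $S$ on $U$ with no eigenvalue at a shift or within $\varepsilon$ of $\hat\lambda$. Define $H$ on $U^\perp$ so as to supply the eigenvalues still owed to each interval. Then all answers are correct and $\|(H-\hat\lambda)\hat x\|>\varepsilon$. ∎

## 4. THE PROOF OF THE REFINEMENT THEOREM

We first study one call of $P(\rho,\eta)$. Let $\nu$ be the spectral measure of the current vector $x$. It gives each eigenvalue the squared norm of the projection of $x$ on its eigenspace. Put

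$$\theta(t)=2\arctan\frac{t-\rho}{\eta}.$$

The procedure computes $y=e^{i\theta(H)}x$. Write $(y,x)=Me^{i\varphi}$, and put $\sigma=1-M$ and $\psi(t)=\theta(t)-\varphi$. If $\nu'$ is the spectral measure after the update, then

$$\int\sin\psi\,d\nu=0,\qquad\int(1-\cos\psi)\,d\nu=\sigma,\qquad d\nu'=\frac{1+\cos\psi}{1+M}\,d\nu. \tag{10}$$

**Lemma 7.** *Assume (3). In any sequence of calls of $P$, we always have $M>0$, and $\psi(\lambda_*)$ is within $\arcsin q$ of a multiple of $2\p i$. The sum of the numbers $\sigma$ over all calls is at most $2\delta/(1-2\delta)$.*

*Proof.* Suppose $h=\nu(\{\lambda_*\})\ge1-\delta$, and put $\psi_*=\psi(\lambda_*)$. Then

$$|M-he^{i\psi_*}|\le1-h.$$

This gives $M>0$, $\cos\psi_*>0$ and $|\sin\psi_*|\le q$. Squaring gives $2hM\cos\psi_*\ge M^2+2h-1$. Hence the new weight $h'$ satisfies

$$h'-h=\frac{h(\cos\psi_*-M)}{1+M}\ge\frac{(2h-1)\sigma}{2M}\ge\frac{(1-2\delta)\sigma}{2}.$$

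The weight therefore never decreases, and its total increase is at most $\delta$. ∎

It follows that Algorithm II maintains

$$|\lambda_*-\rho|\le\eta,\qquad|\varphi|\le\pi-\arccos q. \tag{11}$$

The first inequality holds initially by (4), and it implies the second by Lemma 7. On acceptance, $|\varphi'|\le\arccos q$. The new value of $|\theta(\lambda_*)|$ is then at most $\arccos q+\arcsin q=\pi/2$, which is the first inequality again.

Put $p=\sin(\frac12\arccos q)\in(0,1)$. By (11), $\cos(\varphi/2)\ge p$.

**Lemma 8.** *Suppose a call in step 3 is rejected. Let $\sigma'$ belong to this call and $\sigma$ to the preceding call. Then $\max(\sigma,\sigma')>p^6\gamma/4$.*

*Proof.* Let $\nu,\nu',\theta,\varphi,\psi$ refer to the preceding call, so that the rejected call starts from $\nu'$. Writing $1+\cos\psi=2-(1-\cos\psi)$ and using $\sin^2\psi\le2(1-\cos\psi)$, we obtain from (10)

$$\Big|\int\sin\psi\,d\nu'\Big|\le\sigma,\qquad\int(1-\cos\psi)\,d\nu'\le2\sigma,\qquad\int\sin^2\psi\,d\nu'\le4\sigma. \tag{12}$$

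Put $s(t)=(t-\rho')/\eta'$ and

$$f=2\cos\frac\psi2\cos\frac\theta2\cos\frac\varphi2=(1+\cos\psi)\cos^2\frac\varphi2-\tfrac12\sin\varphi\sin\psi.$$

Since $\gamma s=\tan(\theta/2)-\tan(\varphi/2)$, we have $\gamma sf=\sin\psi$. Thus (12) and $|f|\le2$ give

$$\int f\,d\nu'\ge2p^2-3\sigma,\qquad\Big|\int sf\,d\nu'\Big|\le\frac\sigma\gamma,\qquad\int(1+s^2)f^2\,d\nu'\le4+\frac{4\sigma}{\gamma^2}.$$

Put $\ell=s\cos(\varphi'/2)-\sin(\varphi'/2)$. The second identity of (10), applied to the rejected call, reads

$$\int\frac{\ell^2}{1+s^2}\,d\nu'=\frac{\sigma'}2.$$

Estimating $\int\ell f\,d\nu'$ by the Cauchy–Schwarz inequality, we find

$$\Big|\sin\frac{\varphi'}2\Big|\,(2p^2-3\sigma)\le\frac\sigma\gamma+\Big(2\sigma'+\frac{2\sigma\sigma'}{\gamma^2}\Big)^{1/2}.$$

Rejection means that $|\sin(\varphi'/2)|>p$. Suppose that $\sigma,\sigma'\le c\gamma$ with $c=p^6/4$. Then $2p^3-3c\le c+2\sqrt c$, that is, $p^3\le p^6$. This is false. ∎

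For the lower bounds, call a unit vector $z\in U$ a *witness* for the real number $\lambda$ if $z\perp(S-\lambda)V$. Its *overlap* is $|(x_1,z)|$. Adding $\chi e$ to a witness and normalizing gives another witness and lowers the overlap by at most $|\chi|^2/2$.

If $\chi\ne0$, the new witness $z'$ lies outside $V$, and $Sz'=\lambda z'$ extends $S$ to a partial matrix. The component along $e$ shows that this creates no eigenvalue other than $\lambda$. With Lemma 1, we obtain the following fact.

(∗) *If $S$ has no eigenvalue, it has a completion on $U+\operatorname{span}\{e\}$, or on any larger space, with the eigenpair $(\lambda,z')$. The completion can be chosen to have no eigenvalue in a given finite set that excludes $\lambda$.*

**Lemma 9.** *Let $S$ be $\varepsilon$-separated at $\lambda$, let $\lambda$ have a witness of overlap $a$, and let $0<\kappa\le\frac12$. Given $\omega\in\mathbb C$ and a finite set $F$, there is a real $\lambda'\notin F$ such that*

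1. $|\lambda'-\omega|\ge\kappa\varepsilon/3$;
2. *$S$ is $(\varepsilon/2)$-separated at $\lambda'$;*
3. *$\lambda'$ has a witness of overlap at least $a-3\kappa^2$.*

*Proof.* Let $z$ be the witness, and let $G$ be a completion with no eigenvalue in $[\lambda-\varepsilon,\lambda+\varepsilon]$. For real $s$ with $|s|\le\kappa\varepsilon$, put

$$K=s(G-\lambda)^{-1},\qquad z_s=(I-K)^{-1}z.$$

Then $z_s\perp(S-\lambda-s)V$, and $S$ is $(\varepsilon/2)$-separated at $\lambda+s$. Since $\|K\|\le\kappa$ and $z_s+z_{-s}=2(I-K^2)^{-1}z$, we have

$$|(x_1,z_s)|+|(x_1,z_{-s})|\ge2a-\frac{2\kappa^2}{1-\kappa^2}.$$

Also $\|z_s\|^2+\|z_{-s}\|^2=2((I+K^2)(I-K^2)^{-2}z,z)$, so

$$\|z_s\|+\|z_{-s}\|\le\frac{2\sqrt{1+\kappa^2}}{1-\kappa^2}.$$

Hence one of $z_s,z_{-s}$, after normalization, has overlap at least $a-3\kappa^2$. The values of $s$ with this property form a closed set of measure at least $\kappa\varepsilon$. Condition 1 and the set $F$ exclude a set of measure at most $2\kappa\varepsilon/3$. ∎

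*Proof of the Refinement Theorem.*

1: The pairs of calls in Lemma 8 are disjoint for different rejections. By Lemma 7, there are at most $C_0/\gamma$ rejections, where

$$C_0=\frac{8\delta}{(1-2\delta)p^6}.$$

Each rejection wastes at most two solves, so there are at least $k-1-2C_0/\gamma$ acceptances. Since $1/k\le\gamma<1$, (11) gives

$$\frac{|\hat\lambda-\lambda_*|}{b_1}\le\gamma^{\,k-1-2C_0/\gamma}\le\gamma^k\,k\,e^{2C_0k}\le\big(e^{2C_0+1}\gamma\big)^k.$$

2: Put $\kappa^2=\delta/(8(k+1))$. We answer requests as in Section 3, but now maintain a partial matrix $S$ with no eigenvalue, a point $\lambda$ at which $S$ is $\varepsilon$-separated, and a witness $z$ for $\lambda$. Initially $Sx_1=e_0$, $\lambda=0$, $\varepsilon=\frac12$ and $z=x_1$. Each request raises $\dim U$ by at most three.

Products are answered by Lemma 6. Adding a multiple $O(1/\zeta)$ of $e$ to $z$ makes it orthogonal to $(S'-\lambda)w$. We choose the values of $\zeta$ so large that $\varepsilon$ is unchanged and all products together lower the overlap by at most $\kappa^2/2$.

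For a solve with shift $\omega$ whose answer is not already known, first replace $\lambda$ and $z$ by those of Lemma 9. Then $D=|\omega-\lambda|\ge\kappa\varepsilon/3$. We apply Lemma 2 in such a way that

$$\|y\|\le\frac{2\zeta}{\kappa},\qquad\|(S'-\lambda)y\|\le\frac{2D\zeta}{\kappa},\qquad|((S'-\lambda)y,z)|\le\kappa D\zeta. \tag{13}$$

If $\omega$ is real, take any completion $G$ of which $\omega$ is not an eigenvalue. By (6), every large $\zeta$ gives (13).

If $\omega$ is not real, use (∗) with $\chi=\kappa$ to modify $z$, enlarge $U$, and obtain a completion with $Gz=\lambda z$. Apply Lemma 2 to $S$ with this $G$, a new vector $e$, and $\zeta=\kappa/(2|\operatorname{Im}\omega|)$. The first two bounds in (13) are (5). The third follows from (6), since $(G-\lambda)z=0$ and $\|g\|\le\kappa\zeta$.

The component of $(S'-\lambda)y$ along $e$ has modulus $D\zeta$. By (13), some $z+\chi e$ with $|\chi|\le\kappa$ is therefore, after normalization, a witness for $\lambda$ with respect to $S'$. The whole solve lowers the overlap by at most $4\kappa^2$. Moreover, (7) and (13) give

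$$\|cy\|\le\frac{6r}{\kappa^2\varepsilon},\qquad\|v\|\le\frac2\varepsilon\Big(r+\frac{2r}\kappa\Big)\le\frac{3r}{\kappa^2\varepsilon}.$$

Thus $S'$ is $(\kappa^2\varepsilon/10)$-separated at $\lambda$.

When the method stops, we may take $\varepsilon=\frac12(\kappa^2/10)^k$. Apply Lemma 9 with $\omega=\hat\lambda$ and with $F$ the set of real shifts used. Then apply (∗) with $\chi=\kappa$. This produces a matrix $H$, consistent with all the answers, that has an eigenvector of overlap at least

$$1-4(k+1)\kappa^2=1-\delta/2.$$

Hence (3) holds, and

$$|\hat\lambda-\lambda_*|\ge\frac\kappa6\Big(\frac{\kappa^2}{10}\Big)^k\ge\Big(\frac{\delta}{80(k+1)}\Big)^{k+1}.$$

3: The bound $|\rho_1-\lambda_*|\le\sqrt q\,b_1$ follows from (4). For the lower bound, start again from $Sx_1=e_0$. Every $\lambda$ with $|\lambda|<\sqrt q$ has the witness $(x_1+\lambda e_0)/\sqrt{1+\lambda^2}$, whose squared overlap exceeds $1-\delta$. Choose $k+1$ such candidates close to $\sqrt q$ and another $k+1$ close to $-\sqrt q$.

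Answer each request by Lemma 2 or Lemma 6 with a very large $\zeta$. As in part 2, every candidate that is not used as a shift keeps a witness, with arbitrarily small loss of overlap. At least one candidate in each group survives. Apply (∗), with small $\chi$, to the survivor farthest from $\hat\lambda$. Since the candidates can be arbitrarily close to $\pm\sqrt q$, the worst-case error is at least $\sqrt q\,b_1$. ∎
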